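\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Er}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\Lm}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Limits for Multi-Scale Vector Quantization\\ with Partition Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

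\begin{document}
\maketitle

\begin{abstract}
We determine how closely the quantizers given by a partition tree can approach optimal quantizers at high resolution. The data have a continuous positive density on a compact manifold of dimension $d\ge2$, and each cell of the tree has at most $a$ children. We show that the best asymptotic ratio to the optimal distortion, along the levels of the tree, is $1+\Theta(a^{-2/d})$, and that a reconstruction tree attains this order. For densities on a cube and trees with convex cells, which include classical tree-structured quantizers, the ratio is $1+\Theta(a^{-1/d})$. In this case the loss is incurred even by a tree designed for a single resolution. All constants depend only on $d$. The lower bounds rest on a sliding argument that needs no knowledge of the shape of optimal cells.
\end{abstract}

\section{Introduction}

Organizing a code book in a tree is a standard way to make vector quantization fast and to describe data at several resolutions at once. Reconstruction trees, introduced by Cecini, De Vito and Rosasco \cite{cdr}, follow this idea. They start from a partition tree in which each cell has at most $a$ children, and prune it by thresholding the gain of each refinement. For data on a $d$-dimensional manifold, the resulting quantizer with $N$ cells is shown in \cite[Section 5.1]{cdr} to have approximation error $O((\log N/N)^{2/d})$. By Zador's theorem, the best quantizer with $N$ cells has error asymptotic to a constant times $N^{-2/d}$. It is also observed in \cite{cdr} that optimal quantizers come from Voronoi partitions, which do not lend themselves to refinement.

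In this paper we ask how far this comparison can be improved when the tree itself is chosen as well as possible. On an interval with the uniform distribution nothing is lost, since the dyadic partitions are both nested and optimal. We prove that in every higher dimension Zador's constant is out of reach, and we find the order of the gap as a function of $a$. It is $a^{-2/d}$ for cells of arbitrary shape and $a^{-1/d}$ for convex cells.

The obstruction is geometric. A good coarse partition is nearly a Voronoi partition, so its cells meet along nearly flat walls, and every refinement inherits these walls. A good fine partition, however, cannot contain a long flat wall. One could slide the code vectors on one side along the wall at almost no cost, and then gain by reassigning points across it. Either the coarse level pays for rough walls, or the fine level pays for flat ones. The two exponents are the prices of these two options.

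Sections~\ref{sec:vq} and~\ref{sec:trees} fix the notation and discuss earlier work. Section~\ref{sec:ass} describes the class of distributions. The results are stated in Section~\ref{sec:main} and derived in Section~\ref{sec:proofs} from estimates proved in the Appendix.

\section{Vector quantization \& relative loss}\label{sec:vq}

Let $\rho$ be a probability measure on a compact set $\M\subset\R^D$. Partitions are finite and consist of nonempty Borel sets. For a cell $I$, a partition $\Lm$ and $N\ge1$, set
\[
\Er_I=\min_{c\in\R^D}\int_I\norm{x-c}^2d\rho,\qquad
\Er(\Lm)=\sum_{I\in\Lm}\Er_I,\qquad
V_N=\inf_{S\subset\R^D,\ \sharp S\le N}\int\dist(x,S)^2d\rho .
\]
Thus $\Er(\Lm)$ is the distortion of the map $P_\Lm$ sending each cell to its center of mass, and $V_N$ is the optimal $N$-means distortion. The \emph{loss} of $\Lm$ is
\[
\ell(\Lm)=\frac{\Er(\Lm)}{V_{\sharp\Lm}}-1\ \ge 0 .
\]

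\begin{remark}[Learning from samples]
A quantizer that is constant on the cells of $\Lm$ has distortion at least $\Er(\Lm)$. Our lower bounds are deterministic, so they also apply when the code vectors, the pruning or the tree are learned from a sample of any size.
\end{remark}

\section{Multi-scale quantization via partition trees}\label{sec:trees}

We recall the objects of \cite{cdr} and then place our question among related ones.

\subsection{Partition trees and reconstruction trees}

\begin{definition}
A partition tree with branching at most $a$ is a sequence of partitions $\Lm_0=\{\M\},\Lm_1,\dots$, called levels, such that each $I\in\Lm_j$ is the union of a family $\mathcal C(I)$ of at most $a$ cells of $\Lm_{j+1}$. The tree is convex if all its cells are convex. A pruning is a partition obtained from $\Lm_0$ by replacing a cell with its children, finitely many times.
\end{definition}

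The gain $\epsilon_I$ of a cell is given by $\epsilon_I^2=\Er_I-\sum_{J\in\mathcal C(I)}\Er_J$. For a threshold $\eta>0$, the infinite sample reconstruction tree splits the root, all cells with $\epsilon_I\ge\eta$, and all their ancestors. We denote the resulting pruning by $\Lm_\eta$. On a $d$-dimensional manifold, the analysis in \cite{cdr} applies to trees such that, for some $C_1,C_2>0$ and $b>1$,
\begin{equation}\label{eq:reg}
\diam(I)\le C_1\rho(I)^{1/d},\qquad \diam(I)\le C_2b^{-j}\qquad (I\in\Lm_j).
\end{equation}

\subsection{Comparison with related topics}

\paragraph{Tree-structured vector quantization}
Here each node sends a point to the nearest of at most $a$ test vectors, so the tree is convex. Dyadic cubes and trees built from hyperplane splits are convex too. The high-resolution loss of such quantizers has been estimated from models and observations of their cell shapes, see \cite{nl} and the survey \cite{gn}. We are not aware of an earlier lower bound covering all convex trees in every dimension $d\ge2$.

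\paragraph{Successive refinement and hierarchical clustering}
Refinement of codes is classical when the dimension tends to infinity \cite{ec}. For scalar quantizers, Li \cite{li} finds the sharp loss of scale-invariant multi-resolution schemes. That loss comes from serving all step sizes, and disappears along powers of two. For clustering, the price of hierarchy is studied in \cite{ar,nanr} through worst-case finite instances. The loss found here occurs for every continuous positive density, and persists along geometric sequences of sizes.

\paragraph{Optimal quantizers}
The asymptotics of $V_N$ go back to Zador \cite{zador,gl}. Gruber \cite{gruber} treats manifolds and proves that optimal code books are uniformly separated and dense. Lemmas~\ref{lem:net} and~\ref{lem:opt} are versions of this fact. The shape of optimal cells is the subject of Gersho's conjecture \cite{gersho}, which we do not use.

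\paragraph{Sources of the method}
Agrell and Allen \cite{aa} improve product lattices by shifting their layers and then returning to the nearest neighbor rule. Our sliding lemma is a local and quantitative form of this idea, for arbitrary quantizers and approximate walls. Averaging a slowly varying deformation with its opposite, to cancel the first order cost, is a device from statistical mechanics \cite{fp}. Our nonconvex tree is Christ's construction of dyadic cubes \cite{christ}, also used in \cite{cdr}, applied to optimal code books.

\section{General assumptions and manifold setting}\label{sec:ass}

The following assumption is in force throughout.

\begin{assumption}
Let $d\ge2$. The set $\M$ is either a compact connected smooth $d$-dimensional submanifold of $\R^D$ without boundary, or the cube $[0,1]^d$ with $D=d$. The measure $\rho$ has a continuous positive density $p$ with respect to the volume measure of $\M$.
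\end{assumption}

Set $d\mu=p^{d/(d+2)}d\vol$. Zador's theorem states that there is $Q_d\in(0,\infty)$, depending only on $d$, such that
\begin{equation}\label{eq:zador}
\lim_{N\to\infty}N^{2/d}V_N=Q_d\,\mu(\M)^{(d+2)/d},
\end{equation}
and that the limit is the same if the code vectors must lie in $\M$. For the cube see \cite[Thm.~6.2]{gl}. For manifolds, the upper bound with code vectors in $\M$ is in \cite[Thm.~1]{gruber}, and the lower bound with code vectors in $\R^D$ is in \cite[Thm.~1.7]{aydin}.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$. Those in $O(\cdot)$ may depend on all fixed data. Balls $B(x,r)$ are open and Euclidean, and $tB$ is the ball concentric with $B$ with $t$ times its radius. We write $|A|$ for Lebesgue measure in $\R^d$ and $\omega_d=|B(0,1)|$.

\section{Main results}\label{sec:main}

In the following statements $c$, $C$, $a_0$ and $a_1$ are positive constants depending only on $d$. We first allow cells of any shape.

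\begin{theorem}\label{thm:general}
\begin{enumerate}[a)]
\item Let $a\ge2$ and let $(\Lm_j)$ be partitions of $\M$, each refining the previous one, with $\sharp\Lm_j\to\infty$ and $\sharp\Lm_{j+1}\le a\,\sharp\Lm_j$ for large $j$. Then
\[
\limsup_{j\to\infty}\ell(\Lm_j)\ge c\,a^{-2/d}.
\]
\item For every $a\ge a_0$ there is a partition tree with branching at most $a$ such that
\[
\limsup_{j\to\infty}\ell(\Lm_j)\le C\,a^{-2/d}.
\]
It satisfies \eqref{eq:reg}, and each of its sufficiently deep levels equals $\Lm_\eta$ for some $\eta$.
\end{enumerate}
\end{theorem}

Part a) applies to the levels of any tree with branching at most $a$ and unboundedly many cells per level. Hence, for a suitable tree and suitable thresholds, the logarithmic factor in \cite{cdr} can be replaced by $1+Ca^{-2/d}$, and no tree achieves a better order along its levels. A rule that splits one cell at a time satisfies the hypothesis of a) with $a=2$. Its loss is therefore infinitely often above a constant, however large the branching bound is.

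Convex cells give a different exponent, and a lower bound valid at each single resolution.

\begin{theorem}\label{thm:convex}
Let $\M=[0,1]^d$.
\begin{enumerate}[a)]
\item For every $a\ge2$ there is $N_0=N_0(\rho,a)$ such that every pruning $\Lm$ of every convex tree with branching at most $a$ satisfies
\[
\ell(\Lm)\ge c\,a^{-1/d}\qquad\text{whenever }\sharp\Lm\ge N_0 .
\]
\item For every $a\ge a_0$ there is a convex tree with branching at most $a$ such that $\sharp\Lm_j\to\infty$ and $\limsup_j\ell(\Lm_j)\le C\,a^{-1/d}$.
\end{enumerate}
\end{theorem}

In part a) the tree may be arbitrarily deep and unbalanced, and may be designed for the given $\rho$ and number of cells. In particular, quantizers built by recursive hyperplane splits never attain Zador's constant in dimension $d\ge2$. The same bound says something about unconstrained quantizers.

\begin{corollary}\label{cor:cube}
For the uniform distribution on $[0,1]^d$ and every $N\ge1$,
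\[
N^{2/d}V_N\ge Q_d\,(1+c\,N^{-1/d}).
\]
\end{corollary}

The lower bound in Theorem~\ref{thm:general} comes from a trade-off between just two resolutions, in which both exponents appear.

\begin{proposition}\label{prop:two}
Let $\Lm_n'$ refine $\Lm_n$, with $\sharp\Lm_n\to\infty$ and $a_1\le\sharp\Lm_n'/\sharp\Lm_n\le A$ for some finite $A$. Then
\[
\limsup_n\ell(\Lm_n)\ge c\,A^{-2/d}\qquad\text{or}\qquad
\limsup_n\ell(\Lm_n')\ge c\,A^{-1/d}.
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

The lower bounds are proved in a flat model, scaled so that optimal cells have size of order one. Let $\Omega=[0,L]^d$. A \emph{quantizer} on $\Omega$ is a Borel map $q:\Omega\to\R^d$ with finite range $S$. Its \emph{fibers} are the sets $q^{-1}(s)$, $s\in S$. Define
\[
w(x)=\norm{x-q(x)}^2,\qquad F(q)=\int_\Omega w\,dx+\sharp S,\qquad \Delta(q)=F(q)-\inf F,
\]
where the infimum is over all quantizers on $\Omega$. Let $g_d=\min_{t>0}(Q_dt^{-2/d}+t)$, attained at $t=t_d$. Scaling \eqref{eq:zador} for the uniform distribution gives
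\begin{equation}\label{eq:bulk}
\inf F=(g_d+o(1))\,|\Omega|\qquad(L\to\infty).
\end{equation}
Lemma~\ref{lem:loc} turns partitions of $\M$ with small loss into quantizers with small excess $\Delta$. Propositions~\ref{prop:flat2} and~\ref{prop:flatc} bound this excess from below.

\begin{proof}[Proof of Prop.~\ref{prop:two}]
Take $a_1=\kappa_0^d$, with $\kappa_0$ from Proposition~\ref{prop:flat2}, and suppose both inequalities fail. Put $\kappa=(\sharp\Lm_n'/\sharp\Lm_n)^{1/d}\le A^{1/d}$. For large $n$, Lemma~\ref{lem:loc} gives quantizers $q,q'$ as in Proposition~\ref{prop:flat2} with
\[
\Delta(q)\le4g_dc\,\kappa^{-2}|\Omega|,\qquad \Delta(q')\le4g_dc\,\kappa^{-1}|\kappa\Omega| .
\]
If $c$ is small, this contradicts that proposition.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:general} a)]
Let $\Lm_j'$ be the first later partition with at least $a_1\sharp\Lm_j$ cells. For large $j$ it has at most $a\,a_1\sharp\Lm_j$ cells. Apply Proposition~\ref{prop:two} with $A=a\,a_1$.
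\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:convex} a)]
Otherwise there are prunings $\Lm_n$ of such trees with $\sharp\Lm_n\to\infty$ and $\ell(\Lm_n)<ca^{-1/d}$. Apply Lemma~\ref{lem:loc} with $\Lm_n'=\Lm_n$ and $\eps=\eps'=2ca^{-1/d}$. The map $\psi$ is affine, so the preimages of the cells of the tree are convex. We obtain quantizers as in Proposition~\ref{prop:flatc} with
$\Delta(q)+|Y|\le(8g_dc\,a^{-1/d}+o(1))|\Omega|$.
This is a contradiction for small $c$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:cube}]
Split the cube by bisections into $2^{kd}$ equal cubes. Split each of these by a scaled copy of an optimal Voronoi partition with $N$ cells. This is a pruning of a convex tree with branching at most $\max\{N,2\}$. Its distortion is $4^{-k}V_N$, so by \eqref{eq:zador} its loss tends to $N^{2/d}V_N/Q_d-1$ as $k\to\infty$. Apply Theorem~\ref{thm:convex} a).
\end{proof}

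Both upper bounds use the same code books. Let $\delta>0$ be smaller than a constant depending only on $d$, and set
\[
\lambda_j=\delta^{j(d+2)},\qquad h_j(x)=\delta^jp(x)^{-1/(d+2)},\qquad\text{so that}\quad h_j^2\,d\rho=\delta^{2j}d\mu .
\]
Let $S_j$ minimize $\int\dist(x,S)^2d\rho+\lambda_j\sharp S$ over nonempty finite $S\subset\M$. A minimizer exists by compactness. Write $N_j=\sharp S_j$ and $E_j=\int\dist(x,S_j)^2d\rho$. Let $W_j(t)$ be the set of $x\in\M$ having at least two points of $S_j$ at distance at most $\dist(x,S_j)+th_j(x)$. We use the properties of these objects listed in Lemma~\ref{lem:opt}, for $j\ge j_0$ with $j_0$ large. The levels below are numbered by $j$, which differs from their depth by a fixed shift.

\begin{proof}[Proof of Thm.~\ref{thm:general} b)]
For $j\ge j_0$, assign to each point of $S_{j+1}$ a nearest point of $S_j$ as its parent. Summing a geometric series, all descendants of $s\in S_j$ lie at distance $O(\delta^j)$ from $s$. On this neighborhood $p\asymp p(s)$, so the distance is in fact $\lesssim h_j(s)$.

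Let $K_s$ be the compact set of limits of infinite chains descending from $s$. It is the union of the sets $K_{s'}$ over the children $s'$ of $s$. The sets $K_s$, $s\in S_j$, cover $\M$. Indeed, given $x$, a diagonal argument applied to the ancestors of its nearest points in $S_i$, $i\to\infty$, gives a chain converging to $x$. Choose disjoint Borel sets $I_s\subset K_s$, $s\in S_{j_0}$, covering $\M$. Recursively, divide each $I_s$ into disjoint Borel sets $I_{s'}\subset K_{s'}$ indexed by the children of $s$. Let $\Lm_j=\{I_s:s\in S_j\}$.

If $x\in I_{s'}$ and $s\in S_j$ is the parent of $s'$, then
\begin{equation}\label{eq:almost}
\norm{x-s}\le\norm{x-s'}+\dist(s',S_j)\le\dist(x,S_j)+2\norm{x-s'}\le\dist(x,S_j)+C'\delta h_j(x),
\end{equation}
with $C'$ depending only on $d$. Thus $\norm{x-s}^2-\dist(x,S_j)^2$ vanishes outside $W_j(C'\delta)$, and is $\lesssim\delta h_j(x)^2$ on it. Therefore
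\begin{equation}\label{eq:up}
\Er(\Lm_j)-E_j\lesssim\delta\cdot\delta^{2j}\mu(W_j(C'\delta))\lesssim\delta^2E_j .
\end{equation}
By \eqref{eq:almost} and the separation of $S_j$, for small $\delta$ the cell $I_s$ contains all points of $\M$ in a ball of radius $\gtrsim h_j(s)$ about $s$. Hence $\sharp\Lm_j=N_j$ and $\mu(I_s)\asymp\delta^{jd}$. Each cell thus has at most $C''\delta^{-d}$ children, with $C''$ depending only on $d$. Take $\delta=(C''/a)^{1/d}$, which is small enough for $a\ge a_0$, and connect $\Lm_{j_0}$ to the root by finitely many binary levels. Since $E_j/V_{N_j}\to1$, bound \eqref{eq:up} gives the claimed loss. The estimates on diameters and measures give \eqref{eq:reg}.

Finally, $\Er_I\asymp\lambda_j$ for $I=I_s\in\Lm_j$. The upper bound follows from the diameter of $I$. For the lower bound, \eqref{eq:vol} shows that a ball of radius a small constant times $h_j(s)$ carries at most half of $\mu(I)$. The children of $I$ have total distortion $\lesssim\delta^{-d}\lambda_{j+1}=\delta^2\lambda_j$, so $\epsilon_I^2\asymp\lambda_j$. For $j>j_0$ and $\eta^2=\sqrt{\lambda_{j-1}\lambda_j}$, all gains in $\Lm_{j-1}$ exceed $\eta$ and all deeper gains are below $\eta$. Hence $\Lm_\eta=\Lm_j$.
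\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:convex} b)]
For $j\ge j_0$ let $\Pi_j$ be the Voronoi partition of $S_j$. Ties are broken by a fixed order, so the cells are convex. Let $\Pi_{j_0-1}$ be a dyadic grid with mesh at most $\min h_{j_0}$, reached from the root by bisections. Let $\Lm_j$ be the common refinement of $\Pi_{j_0-1},\dots,\Pi_j$. Its cells are convex and $\Er(\Lm_j)\le E_j$. By packing, a cell of $\Lm_{j-1}$ meets at most $C''\delta^{-d}$ cells of $\Pi_j$, and we again take $\delta=(C''/a)^{1/d}$.

It remains to count cells. For $j_0\le i<j$, a cell $J\in\Pi_j$ meets at most $n_1=n_1(d)$ cells of $\Pi_i$. If it meets two, their code vectors are within $\dist(x,S_i)+2\diam(J)$ of every $x\in J$. Then $J\subset W_i(C'\delta^{j-i})$, with $C'$ depending only on $d$. As $\mu(J)\gtrsim\delta^{jd}$, this happens for $\lesssim\delta^{j-i}N_j$ cells $J$. Likewise, for large $j$, each $J$ meets at most $2^d$ cells of the fixed grid, and only $O(\delta^j)N_j$ cells $J$ meet two. Sorting the cells $J$ by the coarsest partition that cuts them gives
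\[
0\le\frac{\sharp\Lm_j}{N_j}-1\lesssim\sum_{k\ge1}(n_1\delta)^k+O\big((n_1\delta)^j\big)\lesssim\delta
\]
for small $\delta$ and large $j$. The claim follows from \eqref{eq:zador} and $E_j/V_{N_j}\to1$.
\end{proof}

\section{Conclusions}

In dimension at least two, bounded branching keeps multi-scale quantizers a constant factor away from optimal ones. We found the order of this gap, and showed that reconstruction trees with nonconvex cells achieve a better order than any tree with convex cells.

The constants in our upper and lower bounds do not match, and we have not tracked their dependence on $d$. Finding the leading constants is open even in the plane. Another question is which exponent holds on a curved manifold when the cells must be cut out by convex subsets of the ambient space.

\appendix

\section{Further proofs}

In Sections~\ref{app:tech}--\ref{app:convex}, $q$ is a quantizer on $\Omega=[0,L]^d$ with range $S$, error $w$ and excess $\Delta=\Delta(q)$. Integrals without a domain are over $\Omega$.

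\subsection{Technical results}\label{app:tech}

Comparing $q$ with a nearest point map onto a nonempty finite set $S'$ gives
\begin{equation}\label{eq:key}
\int\big(w-\dist(\cdot,S')^2\big)+\sharp S-\sharp S'\le\Delta .
\end{equation}
We first show that $q$ is regular up to an error that is linear in $\Delta$.

\begin{lemma}\label{lem:net}
There are $0<r_0<1<r_1$, depending only on $d$, with the following property. If $L\ge r_1$, there is a finite $r_0$-separated set $S^*\subset\R^d$ such that $f=\dist(\cdot,S^*)^2$ satisfies
\[
f\le r_1^2\ \text{ on }\Omega,\qquad \int|w-f|\le3\Delta,\qquad \sharp(S\triangle S^*)\le3\Delta .
\]
\end{lemma}

\begin{proof}
Choose $r\ge1$ with $(r^2/3)\,\omega_d(r/6)^d\ge2$, then $r_0<1$ with $3r_0\omega_dr^{d+1}\le1/2$, and put $r_1=r+1$.

Let $T$ be a maximal $r$-separated subset of $\{x\in\Omega:\dist(x,S)>r\}$. Then $f_1=\dist(\cdot,S\cup T)^2$ is at most $\min\{w,r^2\}$ on $\Omega$. The sets $B(z,r/3)\cap\Omega$, $z\in T$, are disjoint and have volume at least $\omega_d(r/6)^d$. On them $w-f_1\ge r^2/3$. So $G=\int(w-f_1)\ge2\sharp T$. By \eqref{eq:key}, $G-\sharp T\le\Delta$, whence $\sharp T\le\Delta$ and $G\le2\Delta$.

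Let $S^*$ be a maximal $r_0$-separated subset of $S\cup T$, and let $k$ be the number of deleted points. On $\Omega$ we have $0\le f-f_1\le3rr_0$, and $f=f_1$ at distance more than $r$ from the deleted points. Hence $\int(f-f_1)\le k/2$. Now \eqref{eq:key} gives $G-k/2+k-\sharp T\le\Delta$, so $k\le2\Delta$. The three claims follow.
\end{proof}

We keep the notation $S^*$ and $f$. The function $f$ is $2r_1$-Lipschitz on $\Omega$. It cannot be nearly constant along a segment.

\begin{lemma}\label{lem:osc}
There is $c_0=c_0(d)\in(0,1)$ such that, if $\norm e=1$, $x+[-1,1]e\subset\Omega$ and $u$ is uniform on $[-1,1]$, then $\E|f(x+ue)-f(x)|\ge c_0$.
\end{lemma}

\begin{proof}
At most $n_0=n_0(d)$ points of $S^*$ lie within $r_1+1$ of $x$. So for each $u$, the difference $f(x+ue)-f(x)$ is the value of one of $n_0$ fixed monic quadratic polynomials. Such a polynomial has modulus at most $t$ only within $\sqrt t$ of one of its complex roots, hence on a set of length at most $4\sqrt t$. With $t=(4n_0)^{-2}$, the difference exceeds $t$ in modulus with probability at least $1/2$.
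\end{proof}

\subsection{The cost of a wall}

A \emph{cylinder} is a closed convex set $H\subset\R^d$ with nonempty interior such that $H+\R e=H$ for some unit vector $e$. Since $d\ge2$, half-spaces are cylinders. The next lemma is the main estimate.

\begin{lemma}[Sliding]\label{lem:slide}
There are $R_0\ge16$ and $C_0$, depending only on $d$, with the following property. Let $R\ge R_0$ and let $B_i=B(z_i,R)\subset\Omega$ be disjoint balls. Let $H_i$ be cylinders with $z_i\in\partial H_i$, and let each $A_i$ be a union of fibers of $q$. Then
\[
\frac1R\sum_i|H_i\cap B_i|\le C_0\Big(\Delta+\sum_i|(A_i\triangle H_i)\cap B_i|\Big).
\]
\end{lemma}

\begin{proof}
We may assume $R^2/16\ge r_1^2+1$. Set $m=\sum_i|(A_i\triangle H_i)\cap B_i|$ and
\[
U=\bigcup_i(H_i\cap B_i),\qquad
Z=\{w\ge R^2/16\}\cup\bigcup_i\big((A_i\triangle H_i)\cap B_i\big),\qquad
\Theta=\Delta+m+\frac{|U|}{R^2}.
\]
Lemma~\ref{lem:net} gives $|Z|\le m+3\Delta$, and $\int_Aw\le r_1^2|A|+3\Delta$ for every Borel set $A\subset\Omega$.

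\emph{Step 1: the deformation is cheap.}
Let $e_i$ be a direction of invariance of $H_i$. Choose smooth functions $0\le\phi_i\le1$, equal to $1$ on $\frac12B_i$ and supported in $\frac34B_i$, with $\norm{\nabla\phi_i}\le\beta=8/R$. Put $v=\sum_i\phi_ie_i$ and $\Phi_u(x)=x+uv(x)$, where $u$ is uniform on $[-1,1]$. The field $v$ is $\beta$-Lipschitz. The diffeomorphism $\Phi_u$ has Jacobian $1+u\dv v$, where $|\dv v|\le\beta$. It maps each chord of $B_i$ parallel to $e_i$ onto itself, so $\Phi_u(U)=U$.

Define $w_u=w$ on $\Omega\setminus U$, and
\[
w_u(\Phi_u(x))=\norm{\Phi_u(x)-\Phi_u(q(x))}^2\qquad(x\in U).
\]
Write $\xi=x-q(x)$ and $\zeta=v(x)-v(q(x))$, so that $\norm\zeta\le\beta\norm\xi$. The odd moments of $u$ vanish and $\E u^2=1/3$. Hence
\begin{equation}\label{eq:elastic}
\E\int(w_u-w)=\int_U\E\Big[\norm{\xi+u\zeta}^2(1+u\dv v)-\norm\xi^2\Big]\le\beta^2\int_Uw\lesssim\Theta .
\end{equation}

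\emph{Step 2: the deformed quantizer is still nearly a nearest point map.}
Obtain $S_u$ from $S$ by replacing $s$ with $\Phi_u(s)$ whenever $s\in B_i$ and $q^{-1}(s)\subset A_i$ for some $i$. Put $f_u=\dist(\cdot,S_u)^2$. Let $\Psi_u$ be the bijection of $\Omega$ equal to $\Phi_u$ on $U$ and to the identity elsewhere.

We claim that $f_u(\Psi_u(x))\le w_u(\Psi_u(x))$ for $x\notin Z$. If $v(q(x))=0$, then $q(x)=\Phi_u(q(x))\in S_u$ and the claim is clear. Otherwise $q(x)\in\frac34B_i$ for some $i$, and $x\in B_i$ because $w(x)<R^2/16$. Then $x\in U$ exactly when $x\in A_i$, that is, exactly when $q(x)$ has been replaced. This proves the claim.

For $x\in Z$ we have $f_u(\Psi_u(x))\le(\sqrt{w(x)}+2)^2$, since points and code vectors move by at most $1$. The Jacobian is at most $2$, so
\[
\int(f_u-w_u)_+\le2\int_Z(2w+8)\lesssim\Theta .
\]
Moreover $\int(w-f_u)\le\Delta$ by \eqref{eq:key}, because $\sharp S_u\le\sharp S$. Together with \eqref{eq:elastic}, these bounds give
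\begin{equation}\label{eq:close}
\E\int|w_u-f_u|=\E\int(w_u-f_u)+2\,\E\int(f_u-w_u)_+\lesssim\Theta .
\end{equation}

\emph{Step 3: the two sides of the wall no longer match.}
Let $\nu_i$ be the outer unit normal of a half-space supporting $H_i$ at $z_i$. Put $\tau=c_0/(8r_1)$ and
\[
\Sigma_i=\{x\in H_i\cap\tfrac14B_i:\ x+\tau\nu_i\notin H_i\}.
\]
Take $x\in\Sigma_i\setminus Z$, and set $x'=x+ue_i$ and $y=x'+\tau\nu_i$. Both $x$ and $q(x)$ lie in $\frac12B_i$, so $w_u(x')=w(x)$. Also $y\in B_i\setminus H_i$, so $w_u(y)=w(y)$.

The function $\bar f_u=\min\{f_u,r_1^2\}$ is $2r_1$-Lipschitz, and $|t-\bar f_u|\le|t-f_u|$ whenever $t\le r_1^2$. Passing from $f(x')$ to $f(x)$ through $f(y)$, $\bar f_u(y)$ and $\bar f_u(x')$, we find
\[
|f(x')-f(x)|\le4r_1\tau+|w-f|(y)+|w_u-f_u|(y)+|w_u-f_u|(x')+|w-f|(x).
\]
By Lemma~\ref{lem:osc} the left side has expectation at least $c_0$, while $4r_1\tau=c_0/2$. Take expectations, integrate over $x\in\Sigma_i\setminus Z$ and sum over $i$. For fixed $u$, the maps $x\mapsto x'$ and $x\mapsto y$ are translations into $B_i$. So Lemma~\ref{lem:net}, \eqref{eq:close} and the bound on $|Z|$ give
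\[
\sum_i|\Sigma_i|\lesssim\Theta .
\]

\emph{Step 4: the wall is large.}
Let $x\in H_i\cap\frac18B_i$. The last point of the sequence $x+k\tau\nu_i$, $k=0,1,\dots$, that lies in $H_i$ has $k\tau<R/8$, and so belongs to $\Sigma_i$. Thus $\lesssim R$ translates of $\Sigma_i$ cover $H_i\cap\frac18B_i$. By convexity this set has volume at least $8^{-d}|H_i\cap B_i|$. Therefore
\[
\frac{|U|}{R}\lesssim\Delta+m+\frac{|U|}{R^2},
\]
and the last term is absorbed by the left side if $R_0$ is large.
\end{proof}

\subsection{Two nested quantizers}

We now show that a nearly optimal coarse quantizer has many walls that are flat at the fine scale.

\begin{proposition}\label{prop:flat2}
There are $\kappa_0>1$ and $L_0$, depending only on $d$, with the following property. Let $L\ge L_0$ and $\kappa\ge\kappa_0$. Let $q'$ be a quantizer on $\kappa\Omega=[0,\kappa L]^d$ such that $\kappa I$ is a union of fibers of $q'$ for every fiber $I$ of $q$. Then
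\[
\Delta(q)\gtrsim\kappa^{-2}|\Omega|\qquad\text{or}\qquad\Delta(q')\gtrsim\kappa^{-1}|\kappa\Omega| .
\]
\end{proposition}

\begin{proof}
Suppose $\Delta(q)\le\eps\kappa^{-2}|\Omega|$, with $\eps=\eps(d)$ small. The cube contains $\gtrsim|\Omega|$ disjoint balls $\mathcal B=B(y,10r_1)$. By Lemma~\ref{lem:net} and Markov's inequality, at least half of them satisfy
\begin{equation}\label{eq:good}
S\cap\mathcal B=S^*\cap\mathcal B,\qquad\int_{\mathcal B}|w-f|\lesssim\eps\kappa^{-2}.
\end{equation}
Fix such a ball. Take $t\in S^*$ within $r_1$ of $y$, and let $t'$ be a point of $S^*\setminus\{t\}$ nearest to $t$. Then $r_0\le\norm{t-t'}\le3r_1$, where the upper bound follows from $f\le r_1^2$ at a point at distance $2r_1$ from $t$. In particular $t,t'\in S$. Put $z=(t+t')/2$ and $l=\norm{t-t'}/2$. Every other $s\in S^*$ satisfies
\[
\norm{s-z}^2=\tfrac12\norm{s-t}^2+\tfrac12\norm{s-t'}^2-l^2\ge l^2+\tfrac12r_0^2\ge(l+4\sigma)^2,\qquad\sigma=\frac{r_0^2}{56r_1}.
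\]
The bound $\norm{s-z}\ge l+4\sigma$ also holds for $s\in S\setminus S^*$, since these points lie outside $\mathcal B$.

Let $H=\{x:\norm{x-t}\le\norm{x-t'}\}$ and $I=q^{-1}(t)$. On $B(z,\sigma)$, the nearest point of $S^*$ is $t$ or $t'$. For $x\in(I\triangle H)\cap B(z,\sigma)$ there are two cases. If $q(x)$ is the farther of $t,t'$, then $w(x)-f(x)=4l\dist(x,\partial H)$. If $q(x)$ is a third point, then $w(x)-f(x)\ge(l+3\sigma)^2-(l+\sigma)^2\ge\sigma^2$. In both cases $w(x)-f(x)\ge\sigma\dist(x,\partial H)$. Treating separately the points within $\sqrt\eps/\kappa$ of $\partial H$, we get from \eqref{eq:good}
\[
|(I\triangle H)\cap B(z,\sigma)|\lesssim\sqrt\eps/\kappa .
\]

Dilate by $\kappa$. We obtain $k\gtrsim|\Omega|$ disjoint balls of radius $\sigma\kappa$ in $\kappa\Omega$. In each of them, a union of fibers of $q'$ differs from a half-ball by volume $\lesssim\sqrt\eps\,\kappa^{d-1}$. With $\kappa_0=R_0/\sigma$, Lemma~\ref{lem:slide} gives
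\[
k\kappa^{d-1}\lesssim\Delta(q')+\sqrt\eps\,k\kappa^{d-1}.
\]
For small $\eps$ this is the second alternative.
\end{proof}

\subsection{Trees with convex cells}\label{app:convex}

A long convex cell may be thin, so it need not look like a half-space anywhere. It does look like a cylinder somewhere.

\begin{lemma}\label{lem:cyl}
Given $r,R_1,\theta>0$ and $R\ge2r$, there is $R_2$ with the following property. Let $K\subset\R^d$ be convex, with
\[
B(x,r)\subset K,\qquad B(x,R_1)\not\subset K,\qquad K\not\subset B(x,R_2).
\]
Then there are a ball $B=B(z,R)\subset B(x,R_2)$ and a cylinder $H$ such that $z\in\partial H$, $|H\cap B|\ge\omega_dr^d$ and $|(K\triangle H)\cap B|<\theta$.
\end{lemma}

\begin{proof}
Take $x=0$, and suppose $K_n$ is a counterexample for $R_2=n$. By Blaschke's selection theorem, a subsequence of the closures converges locally to a closed convex set $K\supset B(0,r)$, and the indicator functions converge in $L^1_{\rm loc}$. Each $K_n$ lies in a half-space whose boundary is within $R_1$ of $0$, so $K\ne\R^d$. Each $K_n$ contains a segment of length $n$ starting at $0$, so $K$ contains a ray $[0,\infty)e$. It suffices to find $B$ and $H$ for $K$, since they then work for $K_n$ with $n$ large.

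As $t\to\infty$, the sets $K-te$ increase to $K+\R e$. Suppose first that this set is not $\R^d$, and let $H$ be its closure. Let $z_0$ be a point of $\partial H$ nearest to $0$. Since $B(0,\norm{z_0})\subset H$ and $\norm{z_0}\ge r$, the set $H\cap B(z_0,R)$ contains a ball of radius $r$. Then $z=z_0+te$ works for large $t$.

If $K+\R e=\R^d$, then $K-te$ eventually contains any given simplex, so $K$ contains arbitrarily large closed balls. Translate such a ball until it first touches $\partial K$, at a point $z$. Let $H$ be a half-space supporting $K$ at $z$. Then $K$ lies between the ball and its tangent half-space $H$. So $|(H\setminus K)\cap B(z,R)|<\theta$ if the ball is large enough.
\end{proof}

\begin{proposition}\label{prop:flatc}
Consider a finite tree of convex, possibly empty, sets with root $\Omega$, in which each internal node is the disjoint union of its at most $a$ children. Let $Y$ be a union of fibers of $q$. Suppose the other fibers are exactly the nonempty sets $I\setminus Y$, with $I$ a leaf. If $L$ is large in terms of $a$ and $d$, then
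\[
\Delta+|Y|\gtrsim a^{-1/d}|\Omega| .
\]
\end{proposition}

\begin{proof}
Let $R_2$ be given by Lemma~\ref{lem:cyl} for
\[
r=r_0/8,\qquad R=R_0,\qquad R_1=7r_1,\qquad\theta=\frac{\omega_dr^d}{2C_0R_0}.
\]
Let $M\ge1$ bound the size of an $r_0$-separated set in a ball of radius $R_2$. All these numbers depend only on $d$. Suppose that $\Delta+|Y|\le\eps a^{-1/d}|\Omega|$ with $\eps=\eps(d)$ small, since otherwise there is nothing to prove.

Place in $\Omega$, at distance at least $R_2$ from its boundary, a cubic array of $k^d\asymp|\Omega|$ boxes of side $4r_1$. In each box mark a point $s\in S^*$ within $r_1$ of its center. Call $s$, and its box, \emph{good} if $s\in S$ and $q^{-1}(s)=I_s\setminus Y$ for a leaf $I_s\supset B(s,r)$. A leaf contains at most one good point.

\emph{Few boxes are bad.}
Consider a bad box that contains no point of $S\triangle S^*$. Then $s\in S$, and all other points of $S$ are at distance at least $r_0$ from $s$. So $w-f\ge r_0^2/2$ wherever $q\ne s$ in $B(s,2r)$. Either $q^{-1}(s)\subset Y$, or $q^{-1}(s)$ lies in a convex leaf not containing $B(s,r)$. In the second case, by separation, that leaf misses a ball of radius $r/2$ inside $B(s,2r)$. In both cases the integral of $|w-f|+\mathbf 1_Y$ over the box is $\gtrsim1$. By Lemma~\ref{lem:net}, the total number of bad boxes is $\lesssim\Delta+|Y|$.

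\emph{Many boxes are near the boundary of a large node.}
Call a node \emph{large} if it contains more than $M$ good points. The root is large and no leaf is. For good $s$, let $K_s$ be the deepest large node containing $s$, and give its box the color $K_s$. Give each bad box a color of its own. The good points of color $K$ lie in children of $K$ that are not large, so each color is used at most $aM$ times.

By the Loomis--Whitney inequality \cite{lw}, a union of $m$ boxes has at least $m^{1-1/d}$ boundary faces. Summing over the colors gives at least $k^d(aM)^{-1/d}$ faces, each counted at most twice. Discard the $2dk^{d-1}$ outer faces of the array and the faces of bad boxes. For small $\eps$ and large $L$, there remain $\gtrsim a^{-1/d}|\Omega|$ pairs of adjacent good boxes with different colors.

Let $s,s'$ be the marked points of such a pair. If $s'\in K_s$ and $s\in K_{s'}$, the two nodes have the same depth and hence coincide. So we may assume $s'\notin K_s$. Now $B(s,r)\subset I_s\subset K_s$ and $\norm{s-s'}<R_1$. Also $K_s\not\subset B(s,R_2)$, because $K_s$ is large. Thus Lemma~\ref{lem:cyl} applies to $K_s$ at $s$.

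\emph{Conclusion.}
Among these points $s$, select $n\gtrsim a^{-1/d}|\Omega|$ whose balls $B(s,R_2)$ are disjoint. Each $K_s\setminus Y$ is a union of fibers. Lemma~\ref{lem:slide}, applied to the balls and cylinders given by Lemma~\ref{lem:cyl}, yields
\[
n\,\omega_dr^d/R_0\le C_0(\Delta+|Y|+n\theta).
\]
By the choice of $\theta$, this gives $n\lesssim\Delta+|Y|$.
\end{proof}

\subsection{Reduction to the flat model}

The following localization is the one familiar from proofs of Zador's theorem, arranged so as to preserve nesting.

\begin{lemma}\label{lem:loc}
Let $\Lm_n'$ refine $\Lm_n$, with $\sharp\Lm_n\to\infty$ and $\kappa=\kappa_n=(\sharp\Lm_n'/\sharp\Lm_n)^{1/d}$ bounded. Suppose $\limsup_n\ell(\Lm_n)<\eps$ and $\limsup_n\ell(\Lm_n')<\eps'$. For large $n$ there are a cube $\Omega=[0,L_n]^d$ with $L_n\to\infty$, a map $\psi:\Omega\to\M$, which is affine if $\M$ is the cube, and quantizers $q$ on $\Omega$ and $q'$ on $\kappa\Omega$, such that:
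\begin{enumerate}[a)]
\item there is a union $Y$ of fibers of $q$ with $|Y|=o(|\Omega|)$, and the other fibers are the nonempty sets $\psi^{-1}(I)\setminus Y$, $I\in\Lm_n$;
\item each fiber of $q$, dilated by $\kappa$, is a union of fibers of $q'$;
\item $\Delta(q)\le4g_d\eps|\Omega|$ and $\Delta(q')\le4g_d\eps'|\kappa\Omega|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\theta>0$, small in terms of $\eps$ and $\eps'$. Cover $\M$, up to a null set, by finitely many disjoint open sets that lie in nearly isometric charts and on which $p$ is nearly constant. Nearly fill each of them with disjoint closed coordinate cubes. This gives finitely many disjoint compact sets $\M_k=\chi_k([0,l_k]^d)$ such that, with $p_k=\min_{\M_k}p$,
\[
\norm{\chi_k(x)-\chi_k(y)}\ge\norm{x-y},\qquad\sum_kp_k^{d/(d+2)}l_k^d\ge(1-\theta)\mu(\M).
\]
If $\M$ is the cube, the $\chi_k$ are translations. Choose $\gamma>0$ so that the sets $\M_k$ are more than $2\gamma$ apart.

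We drop the index $n$ and define $h\to0$ by $h^d\,\sharp\Lm=t_d\mu(\M)$. By \eqref{eq:zador},
\begin{equation}\label{eq:pen}
\limsup_n\big(h^{-2}\Er(\Lm)+h^d\,\sharp\Lm\big)<(1+\eps)g_d\mu(\M).
\end{equation}
Put $\alpha_k=hp_k^{-1/(d+2)}$, $\Omega_k=[0,l_k/\alpha_k]^d$ and $\psi_k(x)=\chi_k(\alpha_kx)$. Then
$\sum_k|\Omega_k|\ge(1-\theta)h^{-d}\mu(\M)$.
The map $\chi_k$ decreases neither distances nor volumes. So for $A\subset\Omega_k$ of positive measure,
\begin{equation}\label{eq:var}
\min_c\int_A\norm{x-c}^2=\frac1{2|A|}\int_A\int_A\norm{x-y}^2
\le\alpha_k^{-2}\min_c\int_A\norm{\psi_k(x)-c}^2\le h^{-d-2}\Er_{\psi_k(A)} .
\end{equation}

Let $Y_*=\{x\in\M:\norm{x-P_\Lm(x)}>\gamma\}$ and $Y_k=\psi_k^{-1}(Y_*)$. By \eqref{eq:pen}, $\rho(Y_*)=O(h^2)$, and so $|Y_k|=O(h^{2-d})$. Partition $\Omega_k$ into the nonempty sets $\psi_k^{-1}(I\setminus Y_*)$, $I\in\Lm$, and the pieces of $Y_k$ cut out by a grid of mesh $h^{-1/2}$. There are $O(h^{-d/2})$ such pieces, with total distortion $O(h^{1-d})$. Let $q_k$ send each set of this partition to its center of mass, or to any point if the set is null. Perturb these values to make them distinct, at a cost of at most $1$.

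Each set $I\setminus Y_*$ has diameter at most $2\gamma$, so it meets at most one $\M_k$. By \eqref{eq:var} and \eqref{eq:pen}, for large $n$,
\[
\sum_kF(q_k)\le h^{-d-2}\Er(\Lm)+\sharp\Lm+o(h^{-d})\le\frac{1+\eps}{1-\theta}\,g_d\sum_k|\Omega_k| .
\]
With \eqref{eq:bulk} and the choice of $\theta$, this gives $\sum_k\Delta(q_k)\le2g_d\eps\sum_k|\Omega_k|$.

Repeat the construction for $\Lm'$, with $h/\kappa$ in place of $h$. Keep the same set $Y_*$ and use the dilates of the same grid pieces. Since $\Lm'$ refines $\Lm$, each $J\setminus Y_*$ with $J\in\Lm'$ again meets at most one $\M_k$. As $\kappa$ is bounded, we obtain quantizers $q_k'$ on $\kappa\Omega_k$ that satisfy b) and $\sum_k\Delta(q_k')\le2g_d\eps'\kappa^d\sum_k|\Omega_k|$. Hence some $k$ has
\[
\frac{\Delta(q_k)}{\eps}+\frac{\Delta(q_k')}{\eps'\kappa^d}\le4g_d|\Omega_k| .
\]
Both terms are nonnegative, so this index gives c).
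\end{proof}

\section{Auxiliary results}

We collect the properties of the code books $S_j$ of Section~\ref{sec:proofs}. The density $p$ is uniformly continuous and $\M$ is compact. So for each fixed $K$ and all large $j$, uniformly in $x\in\M$, we have $p\asymp p(x)$ on $\M\cap B(x,Kh_j(x))$ and
\begin{equation}\label{eq:vol}
\mu\big(B(x,th_j(x))\big)\asymp t^d\delta^{jd},\qquad
h_j(x)^2\rho\big(B(x,th_j(x))\big)\asymp t^d\lambda_j\qquad(0<t\le K).
\end{equation}

\begin{lemma}\label{lem:opt}
There is $j_0=j_0(\rho,\delta)$ such that, for $j\ge j_0$:
\begin{enumerate}[a)]
\item $\dist(x,S_j)\lesssim h_j(x)$ on $\M$, and $\norm{s-s'}\gtrsim h_j(s)$ for distinct $s,s'\in S_j$;
\item $N_j\asymp\delta^{-jd}\mu(\M)$ and $E_j\asymp\delta^{2j}\mu(\M)$, and $E_j/V_{N_j}\to1$ as $j\to\infty$;
\item $\mu(W_j(t))\lesssim t\,\mu(\M)$ for all $0<t\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Suppose $\dist(x,S_j)>th_j(x)$. Adding $x$ to $S_j$ lowers the distortion on $B(x,th_j(x)/3)$ by $\gtrsim t^{d+2}\lambda_j$. For a large constant $t=t(d)$ this contradicts minimality. In particular, the Voronoi cell of $s\in S_j$ in $\M$ has diameter $\lesssim h_j(s)$. If $\norm{s-s'}\le th_j(s)$ with $t\le1$, deleting $s$ therefore raises the distortion by $\lesssim t\lambda_j$. For a small constant $t=t(d)$ this again contradicts minimality.

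b) By a) and \eqref{eq:vol}, each Voronoi cell has $\mu$-measure $\asymp\delta^{jd}$, which gives the order of $N_j$. The set $S_j$ is optimal among subsets of $\M$ with $N_j$ points, so the other two claims follow from \eqref{eq:zador}.

c) Let $x\in W_j(t)$, let $s\in S_j$ be nearest to $x$, and write $h=h_j(s)$. There is $s'\in S_j$ with $\norm{s-s'}\asymp h$ and $0\le\norm{x-s'}^2-\norm{x-s}^2\lesssim th^2$. Thus $x$ lies at distance $\lesssim h$ from $s$, in a slab of width $\lesssim th$ orthogonal to $\nu=(s'-s)/\norm{s'-s}$.

For large $j$, the relevant part of $\M$ lies in the graph of a function of slope at most $1/10$, defined on a ball of radius $\lesssim h$ in the tangent plane at $s$. The vector $\nu$ is the direction of a chord of this graph. Hence, in the graph coordinates, $\langle x,\nu\rangle$ has derivative at least $1/2$ in the direction of the tangential part of $\nu$. By Fubini's theorem the slab meets the graph in volume $\lesssim th^d$, that is, in $\mu$-measure $\lesssim t\delta^{jd}$. By a) there are $\lesssim N_j$ pairs $(s,s')$, and b) concludes the proof.
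\end{proof}

\begin{thebibliography}{99}

\bibitem{aa}
E.~Agrell and B.~Allen.
On the best lattice quantizers.
\emph{IEEE Trans. Inform. Theory}, 69, 2023. arXiv:2202.09605.

\bibitem{ar}
A.~Arutyunova and H.~R\"oglin.
The price of hierarchical clustering.
\emph{Algorithmica}, 87(10):1420--1452, 2025.

\bibitem{aydin}
A.~D. Ayd{\i}n.
Asymptotics of the quantization problem on metric measure spaces.
arXiv:2503.18779, 2025.

\bibitem{cdr}
E.~Cecini, E.~De Vito, and L.~Rosasco.
Multi-scale vector quantization with reconstruction trees.
arXiv:1907.03875, 2019.

\bibitem{christ}
M.~Christ.
A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral.
\emph{Colloq. Math.}, 60/61(2):601--628, 1990.

\bibitem{ec}
W.~H.~R. Equitz and T.~M. Cover.
Successive refinement of information.
\emph{IEEE Trans. Inform. Theory}, 37(2):269--275, 1991.

\bibitem{fp}
J.~Fr\"ohlich and C.~Pfister.
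On the absence of spontaneous symmetry breaking and of crystalline ordering in two-dimensional systems.
\emph{Comm. Math. Phys.}, 81:277--298, 1981.

\bibitem{gersho}
A.~Gersho.
Asymptotically optimal block quantization.
\emph{IEEE Trans. Inform. Theory}, 25(4):373--380, 1979.

\bibitem{gl}
S.~Graf and H.~Luschgy.
\emph{Foundations of Quantization for Probability Distributions}.
Lecture Notes in Mathematics 1730, Springer, 2000.

\bibitem{gn}
R.~M. Gray and D.~L. Neuhoff.
Quantization.
\emph{IEEE Trans. Inform. Theory}, 44(6):2325--2383, 1998.

\bibitem{gruber}
P.~M. Gruber.
Optimum quantization and its applications.
\emph{Adv. Math.}, 186(2):456--497, 2004.

\bibitem{li}
C.~T. Li.
Asymptotically scale-invariant multi-resolution quantization.
arXiv:2006.01949, 2020.

\bibitem{lw}
L.~H. Loomis and H.~Whitney.
An inequality related to the isoperimetric inequality.
\emph{Bull. Amer. Math. Soc.}, 55:961--962, 1949.

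\bibitem{nl}
D.~L. Neuhoff and D.~H. Lee.
On the performance of tree-structured vector quantization.
In \emph{Proc. IEEE ICASSP}, 1991.

\bibitem{nanr}
H.~Nikoleit, A.~Anand, A.~M. Naredla, and H.~R\"oglin.
The art of being difficult: combining human and AI strengths to find adversarial instances for heuristics.
arXiv:2601.16849, 2026.

\bibitem{zador}
P.~L. Zador.
Asymptotic quantization error of continuous signals and the quantization dimension.
\emph{IEEE Trans. Inform. Theory}, 28(2):139--149, 1982.

\end{thebibliography}

\end{document}
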